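# On the Capacity of Private Information Retrieval from MDS-Coded and Colluding Servers Limited Only by No-Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information retrieval (PIR) from $n$ servers, of which $t<n$ may collude, replacing replication by an $[n,k]$ generalized Reed–Solomon (GRS) code lowers the rate from $1-t/n$ to $1-(k+t-1)/n$. Entanglement does not remove this coding penalty. We ask how much of it is forced by the no-signaling principle alone, for one-round schemes in the limit of many files. For every linear MDS storage code, the capacity with no-signaling servers and classical answers equals $1-t/n$ if and only if $k=1$ or $n+k\le 2t+2$. With quantum answers and $t\ge n/2$, it equals $2(1-t/n)$ if and only if $n+k\le 2t+2$. For GRS storage with $k\ge2$, no-signaling servers strictly outperform entangled servers, unless the latter already reach rate one. This advantage fades with many servers: for GRS storage and fixed $k,t$, the capacity with classical answers is $1-(k+t-1)/n+O(n^{-2})$. We give bounds for all parameters, but not a general exact formula.

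## I. Introduction

PIR lets a user download one of $m$ files from several servers while hiding which file is wanted [2]. With replicated storage and $t$ colluding servers, its capacity tends to $1-t/n$ as $m$ grows [3]. With $[n,k]$ MDS-coded storage and no collusion, it tends to $1-k/n$ [4]. The star-product scheme [5] handles GRS storage and collusion together at rate $1-r/n$, where
$$r:=k+t-1 .$$
Converses for restricted classes of linear schemes appear in [6], [7].

In quantum PIR (QPIR), the servers share entanglement and return quantum systems. Song and Hayashi [8] obtained the rate $\min\{1,2(1-t/n)\}$ for replicated storage. Allaix, Song, Holzbaur, Pllaha, Hayashi and Hollanti [1] obtained $\min\{1,2(1-r/n)\}$ for GRS storage. They proved it optimal for two classes of schemes, and asymptotically optimal for all schemes when $t=1$.

In [1], secrecy against malicious servers rests only on no-signaling. The converse for coded storage uses more: it follows the quantum systems of $k$ servers as they are encoded one after another. This suggests a question.

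*Is the term $k-1$ in the capacity a consequence of the servers' inability to communicate, or of quantum mechanics?*

To answer it, we let the servers share an arbitrary no-signaling box [9]. Such boxes trivialize communication complexity [10], violate information causality [11], and enlarge multiple-access capacity regions [12]. They are not known to exist in nature. Their role here is to show which converse bounds can follow from non-communication alone. To our knowledge, their effect on PIR capacity has not been studied.

### A. Contributions

We determine exactly when no-signaling forces a coding penalty with classical answers. It does so if and only if $k\ge2$ and $n+k>2t+2$. The same threshold holds for quantum answers when $t\ge n/2$. For example, at $(n,k,t)=(9,5,6)$, entangled servers have asymptotic capacity zero. No-signaling servers have capacity $1/3$ with classical answers and $2/3$ with quantum answers.

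We also determine exactly when the capacity formula of [1] follows from no-signaling. For GRS storage, it does so only if $k=1$ or the formula already equals one.

**Table I.** Asymptotic capacities for GRS storage with $k\ge2$. The last column contains the main results.

| Setting | Entangled servers | No-signaling servers |
|---|---|---|
| Classical answers, $n+k\le2t+2$ | $(1-r/n)_+$ | $1-t/n$ |
| Classical answers, $n+k>2t+2$ | $(1-r/n)_+$ | strictly between $(1-r/n)_+$ and $1-t/n$ |
| Quantum answers, $n+k\le 2t+2$ | $2(1-r/n)_+$ | $2(1-t/n)$ |
| Quantum answers, $t=1$ | $\min\{1,2(1-k/n)\}$ | $1$ |

The difficulty is that a box must be no-signaling on all inputs, including inconsistent queries and shares. Our first box handles these by unique decoding. It extends the additive boxes of [10], [13] to ramp sharing. Our second box uses random linear maps that agree with a nonlinear function at a hidden point.

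The converse exploits the same inconsistent inputs: it runs spare servers on a second query and on resampled databases. This is a monogamy argument in the spirit of [14]. One of its steps uses the chain-rule method of [15].

### B. Organization

Section II collects preliminaries, and Section III defines the capacities. Section IV states the results. Sections V and VI prove achievability and the converse. Section VII lists what remains open.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x_S=(x_s)_{s\in S}$ and $a_+=\max\{a,0\}$. Logarithms are binary, and $\star$ is the coordinatewise product. Throughout, $1\le k\le n$ and $1\le t<n$.

### B. Linear codes and distributed data storage

The database $X=(X^1,\dots,X^m)$ consists of independent uniform files in $\mathbb F_q^{\beta\times k}$, each of $L=k\beta\log q$ bits. Every row, or *stripe*, is encoded by a fixed linear $[n,k]$ MDS code. Server $s$ stores $Y_s=(Y_s^{i,b})_{i,b}$, where $Y^{i,b}_s$ is coordinate $s$ of stripe $b$ of file $i$. Any $k$ of the $Y_s$ are independent and uniform, and they determine $X$. The files remain independent given any $Y_J$.

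By grouping stripes, we may work over an extension $\mathbb F$ of $\mathbb F_q$ containing distinct points $\alpha_0,\alpha_1,\dots,\alpha_n$. Let
$$\mathrm{RS}_j=\{(g(\alpha_1),\dots,g(\alpha_n)):\deg g<j\}.$$
A GRS code with these locators is $\mu\star\mathrm{RS}_j$, where $\mu$ has nonzero entries. Its dual is GRS with the same locators.

If the storage code is GRS over $\mathbb F_q$, we take $\mathbb F=\mathbb F_{q^2}$ and use its locators. Each server divides out its multiplier, so that $Y_s=w(\alpha_s)$ for a vector polynomial $w$ of degree below $k$. Every MDS code with $k=1$ also has this form over a large enough $\mathbb F$.

### C. Quantum information theory

We use the chain rule, strong subadditivity and data processing. If $B$ is classical, then $0\le H(B|Z)\le\log|B|$, and hence $I(B;Z'|Z)\le H(B|Z)$.

Suppose that $X^1,\dots,X^m$ are independent, the system $Z$ is independent of $X$, and $B$ is classical. Then, as in [11],
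$$\sum_{i=1}^m I(X^i;BZ)\le I(X;BZ)=I(X;B|Z)\le\log|B|. \tag{1}$$

### D. Stabilizer formalism

We need one form of the stabilizer construction of [1], [8], [16].

**Proposition II.1.** *Let $\mathcal D_1,\mathcal D_2\subseteq\mathbb F^n$ be GRS codes with the same locators and $\dim\mathcal D_1+\dim\mathcal D_2\ge n$. Suppose server $s$ holds $(a_s,b_s)\in\mathbb F^2$. Using shared entanglement, each server can send one $|\mathbb F|$-dimensional system so that the received state determines, and depends only on, the cosets $a+\mathcal D_1$ and $b+\mathcal D_2$.*

*Proof.* Choose nonzero multipliers $\mu$ with $\mathcal D_1^\perp\subseteq\mu\star\mathcal D_2$. The Weyl operators $\mathsf Z(u)$ for $u\in\mathcal D_1^\perp$ and $\mathsf X(u')$ for $u'\in(\mu\star\mathcal D_2)^\perp$ commute. The servers share the maximally mixed state on their common fixed space, and server $s$ applies $\mathsf X(a_s)\mathsf Z(\mu_sb_s)$. The result is maximally mixed on the joint eigenspace labelled by the two cosets. ∎

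### E. No-signaling boxes

A *box* assigns a state $\rho(x)$ on $\mathcal A_1\otimes\dots\otimes\mathcal A_n$ to every $x=(x_1,\dots,x_n)$ in a product of finite sets. It is *no-signaling* if, for every $S\subseteq[n]$, the reduced state on $\mathcal A_S$ depends only on $x_S$ (cf. [17]). It is *classical* if all $\rho(x)$ are diagonal in a fixed product basis.

No-signaling is preserved by local processing, by independent parallel use, and by adjoining a shared quantum state.

## III. Notions of PIR

### A. PIR with no-signaling servers

A scheme has three steps.

- **Query.** To retrieve file $\iota$, the user draws classical queries $Q=(Q_1,\dots,Q_n)$ from finite sets, independently of $X$. For $|T|\le t$, the law of $Q_T$ must not depend on $\iota$.
- **Response.** Server $s$ feeds $x_s=(Q_s,Y_s)$ into a no-signaling box and sends its output $\mathcal A_s$.
- **Decoding.** The user estimates $X^\iota$ by a measurement depending on $(\iota,Q)$.

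The user has no input to the box. The outputs of a coalition depend only on its own inputs, so $\iota$ stays hidden from any $t$ servers even if they use false inputs. A scheme has *server secrecy* if the received state depends on $X$ only through $X^\iota$.

The rate is $L/\sum_s\log\dim\mathcal A_s$. The capacity with $m$ files is the supremum of rates achievable with error probability tending to zero, where $\beta$ is free. It does not increase with $m$, because a surplus file can be fixed to a suitable value.

We denote its limit as $m\to\infty$ by $C^{\rm ns}_{\rm q}$, and by $C^{\rm ns}_{\rm cl}$ when the box must be classical. The capacities $C^{\rm ent}_{\rm q}$ and $C^{\rm ent}_{\rm cl}$ allow only boxes obtained by local operations on a shared quantum state. The first of these is the model of [1], with unequal answer sizes permitted.

### B. Example

Let $n=k=2$ and $t=1$, and let each server store one bit of each file. The user sends uniform $Q_1,Q_2\in\mathbb Z_m$ with $Q_1+Q_2=\iota$. The box outputs two individually uniform bits whose sum is $Y_1^{Q_1+Q_2}$. Repeating with the roles exchanged gives rate $1/2$ for every $m$. The converse of [1] gives asymptotic capacity zero for entangled servers in this setting.

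## IV. Main results

We first fix the benchmark. The comparison requires a bound on all entangled schemes, whereas the converses in [1], [6], [7] restrict the scheme when $k,t\ge2$. A short proof is therefore included.

**Proposition IV.1 (Entangled servers).** *For every MDS storage code,*
$$C^{\rm ent}_{\rm cl}\le(1-r/n)_+,\qquad C^{\rm ent}_{\rm q}\le\min\{1,2(1-r/n)_+\}.$$
*Both are equalities if the code is GRS or $k=1$.*

Put
$$h:=\max\Big\{t,\ \Big\lfloor\frac{n+\min\{t,k-1\}}2\Big\rfloor\Big\}.$$
Then $t\le h\le(n+t)/2<n$, and $h=t$ exactly when $n+k\le2t+2$.

**Theorem IV.1 (Achievability).**

*(a) For every MDS storage code, $C^{\rm ns}_{\rm cl}\ge1-h/n$. If $k\ge2$, then also $C^{\rm ns}_{\rm q}\ge2(1-h/n)$. These rates are attained for every $m$, with zero error and server secrecy.*

*(b) For GRS storage with $k\ge2$ and $r<n$,*
$$C^{\rm ns}_{\rm cl}\ge\frac{n-r+q^{-2n}}n .$$
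*If moreover $2r>n$, then $C^{\rm ns}_{\rm q}\ge\big(2(n-r)+q^{-2n}\big)/n$.*

**Theorem IV.2 (Converse).** *For every MDS storage code,*
$$C^{\rm ns}_{\rm cl}\le1-\pi/n,\qquad C^{\rm ns}_{\rm q}\le\min\{1,2(1-\pi/n)\},$$
*where $\pi$ is any of the following:*

*(a) $\pi=t$;*

*(b) $\pi=t+\frac1{2k+1}$, provided $k\ge2$ and $n+k\ge2t+3$;*

*(c) $\pi=r-\frac{k(k-1)}p$, provided $p:=\big\lfloor\frac{n-r}{r+kt-1}\big\rfloor\ge1$;*

*(d) $\pi=\min\{\lfloor k/2\rfloor,\lfloor(n+t)/3\rfloor\}$.*

Theorem IV.1(a) and Theorem IV.2(a),(b) give the threshold. The case $k=1$ comes from Proposition IV.1.

**Corollary IV.1 (When coding is free).** *For every MDS storage code,*
$$C^{\rm ns}_{\rm cl}=1-\frac tn\iff k=1\ \text{ or }\ n+k\le2t+2 .$$
*If $2t\ge n$, then $C^{\rm ns}_{\rm q}=2(1-t/n)$ if and only if $n+k\le2t+2$. If $t=1$ or $k\le2$, then $C^{\rm ns}_{\rm q}=\min\{1,2(1-t/n)\}$.*

The last sentence is proved at the end of Section V-B.

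Next, compare Proposition IV.1 with Theorem IV.1, using part (a) when $r\ge n$ and part (b) when $r<n$. Theorem IV.2(a) supplies the cases of equality.

**Corollary IV.2 (When entanglement is optimal).** *For GRS storage, $C^{\rm ns}_{\rm cl}=C^{\rm ent}_{\rm cl}$ if and only if $k=1$. Likewise, $C^{\rm ns}_{\rm q}=C^{\rm ent}_{\rm q}$ if and only if $k=1$ or $2r\le n$.*

Finally, the inequality $h\le(n+t)/2$, Proposition IV.1 and Theorem IV.2(c) control the size of the penalty.

**Corollary IV.3.** *For every MDS storage code, $C^{\rm ns}_{\rm cl}\ge\frac12(1-t/n)$. For GRS storage with $k,t$ fixed and $n\to\infty$,*
$$C^{\rm ns}_{\rm cl}=1-\frac{k+t-1}n+O(n^{-2}).$$

Thus, for GRS storage with $k\ge2$, the penalty $n(1-C^{\rm ns}_{\rm cl})$ equals $t$ for $n\le 2t+2-k$. After that it lies strictly between $t$ and $k+t-1$, and it converges to $k+t-1$.

Coding can also cost a constant factor. For $k=n$ and $t=1$, Theorem IV.2(d) gives $C^{\rm ns}_{\rm cl}\le2/3+O(1/n)$.

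## V. Achievability

### A. Passes and targeted positions

Each scheme consists of independent *passes*, executed in parallel. A pass with parameter $j$ fixes a set $P$ of $n-j$ servers and a stripe $b_s$ for each $s\in P$. Let $\mathbf y\in\mathbb F^n$ have entries $Y_s^{\iota,b_s}$ on $P$ and zeros elsewhere. No nonzero word of $\mathrm{RS}_j$ has $j$ zeros, so the coset $\mathbf y+\mathrm{RS}_j$ determines $\mathbf y$.

Passes assemble into a file without loss. Repeat a pass $nk$ times, shifting the targeted positions cyclically. Each position then accounts for at most a fraction $1/k$ of the retrieved symbols. Sort the symbols by position and deal them cyclically to the stripes, $k$ per stripe. Each stripe receives $k$ distinct positions and can be decoded. The same argument applies to passes that use only some of the servers, if that subset is shifted too.

The *star-product pass* [5] applies when $Y_s=w(\alpha_s)$ and $r<n$. The user draws a uniform vector polynomial $g$ of degree below $t$ and sends $Q_s=g(\alpha_s)+e_s$. Here $e_s$ is the unit vector selecting $(\iota,b_s)$ if $s\in P$, and is zero otherwise. Any $t$ queries are uniform. The answers $Q_s^\top Y_s$ form a word of $\mathbf y+\mathrm{RS}_r$, which gives rate $1-r/n$.

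If $2r\ge n$, two such passes and Proposition II.1 give the quantum rate $2(1-r/n)$, as in [1]. If $2r<n$, using $2r$ servers gives rate one. These schemes attain the bounds of Proposition IV.1.

### B. The decoding box and the proof of Theorem IV.1(a)

**Lemma V.1.** *Suppose each input $x_s$ contains a label $z_s$. Let $\mathcal L$ be a set of label tuples, any two of which agree in at most $a$ positions, where $n+a\le2h+1$. Let $\phi_s(c,x_s)\in\mathbb F$ be arbitrary functions of $c\in\mathcal L$ and $x_s$. There is a classical no-signaling box whose output, whenever $z=c\in\mathcal L$, is uniform on*
$$(\phi_s(c,x_s))_{s\in[n]}+\mathrm{RS}_h .$$

*Proof.* At most one $c\in\mathcal L$ agrees with $z$ in more than $h$ positions, since two such tuples would agree in at least $2h+2-n>a$ positions.

If $c$ exists, let $G$ be its agreement set and draw $\kappa\in\mathrm{RS}_h$ uniformly. Each $s\in G$ outputs $\phi_s(c,x_s)+\kappa_s$, and the other outputs are independent and uniform. If $c$ does not exist, all outputs are independent and uniform.

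Fix $S\subseteq[n]$. Suppose some tuple of $\mathcal L$ agrees with $z$ in more than $h$ positions of $S$. That tuple is $c$. Hence $x_S$ determines $c$, the set $G\cap S$, and the output law on $S$.

Otherwise, at most $h$ outputs in $S$ involve $\kappa$. Any $h$ coordinates of $\kappa$ are independent and uniform, so the output on $S$ is uniform. Which of the two cases occurs is also determined by $x_S$. ∎

We apply the lemma with $a=\min\{t,k-1\}$. The definition of $h$ gives $n+a\le2h+1$.

**Decoding the query, when $a=t$.** The user draws a uniform polynomial of degree at most $t$, with coefficients in $\mathbb F^m$, whose value at $\alpha_0$ is the $\iota$-th unit vector. Server $s$ receives the value at $\alpha_s$, which is its label. Any $t$ labels are uniform.

Distinct valid tuples agree in at most $t$ positions, and a valid tuple $c$ determines an index $\iota(c)$. Set $\phi_s=Y_s^{\iota(c),b_s}$ on $P$ and $\phi_s=0$ elsewhere.

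**Decoding the storage, when $a=k-1$.** The label is $Y_s$, and $\mathcal L$ is the set of encoded databases. Distinct members agree at no more than $k-1$ servers.

The user sends $Q_s=g(\alpha_s)+e_s$, with $g$ uniform of degree below $t$. These vectors now act on the *uncoded* database, and $e_s$ is chosen so that $e_s^\top X=\mathbf y_s$. Set $\phi_s=Q_s^\top X(c)$, where $X(c)$ is the database encoded by $c$. The interference $(g(\alpha_s)^\top X)_s$ lies in $\mathrm{RS}_t\subseteq\mathrm{RS}_h$.

In both cases the answer is uniform on $\mathbf y+\mathrm{RS}_h$. This gives zero error, server secrecy and rate $1-h/n$. If $k\ge2$, then $2h\ge n$, and Proposition II.1 applied to two passes doubles the rate. This proves Theorem IV.1(a). ∎

For the last sentence of Corollary IV.1, it remains to treat $\min\{t,k-1\}=1$. If $2t\ge n$, then $h=t$. If $2t<n$, run the construction on $2t$ servers at a time, where it has rate one. Theorem IV.2(a) matches both rates.

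### C. The span box and the proof of Theorem IV.1(b)

The decoding box may be worse than the star-product scheme when $n$ is large. The next box improves on that scheme for every $n>r$, by supplying an occasional answer from a virtual server at $\alpha_0$.

**Lemma V.2.** *Let $\mathcal V$ be a finite vector space over $\mathbb F$, let $M=|\mathbb F|^n$, and fix $\lambda_1,\dots,\lambda_n\in\mathbb F$. For $j\in\mathbb Z_M$, let $\Phi_j:\mathcal V\to\mathbb F^N$ be any function with $\Phi_j(0)=0$. There is a classical no-signaling box with inputs $v_s\in\mathcal V$ and outputs*
$$\big((\omega_j(v_s))_{j\in\mathbb Z_M},\ \tau_s\big),\qquad\tau_s\in\mathbb Z_M,$$
*where the $\omega_j$ are random linear maps from $V=\operatorname{span}\{v_1,\dots,v_n\}$ to $\mathbb F^N$, such that*
$$\omega_{j^*}(v^*)=\Phi_{j^*}(v^*)\quad\text{for } j^*=\sum_s\tau_s,\quad v^*=\sum_s\lambda_sv_s .$$

*Proof.* Since $|V|\le M$, we can draw a uniform injection $\eta:V\to\mathbb Z_M$. Independently for each $j$, draw a uniform linear map $\omega_j$, subject to $\omega_j(v)=\Phi_j(v)$ if $j=\eta(v)$. Draw $\tau$ uniformly subject to $\sum_s\tau_s=\eta(v^*)$. The required identity then holds.

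Let $S$ be a proper subset of $[n]$, and let $V_S$ be the span of its inputs. The vector $\tau_S$ is uniform and independent of $(\eta,\omega)$. Given $\eta$, the restrictions $\omega_j|_{V_S}$ are independent.

If $j=\eta(v)$ with $v\in V_S$, the restriction is uniform subject to its one constraint. Every other restriction is uniform, because prescribing a value outside $V_S$ does not constrain a linear map on $V_S$. Finally, $\eta|_{V_S}$ is a uniform injection. The output law on $S$ therefore depends only on $v_S$. ∎

Now let $k\ge2$ and $r<n$, with $\mathbb F=\mathbb F_{q^2}$ and $M=q^{2n}$. Bundle the stripes of each file in groups of $N$. Then $w(z)$ is a matrix with one row per bundle and $N$ columns.

**Protocol V.1.**

1. **Query.** For each $j\in\mathbb Z_M$, the user prepares a star-product query $g_j(\alpha_s)+e_{j,s}$. Let $e_0$ select a further row of file $\iota$. The user also draws a uniform polynomial $u_j$ of degree at most $t$ with $u_j(\alpha_0)=e_0-g_j(\alpha_0)$. Server $s$ receives all the values $g_j(\alpha_s)+e_{j,s}$ and $u_j(\alpha_s)$.
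2. **Box.** Put $v(z)=\big(w(z),(u_j(z))_j\big)$. Server $s$ feeds $v_s=v(\alpha_s)$ into the box of Lemma V.2, with $\Phi_j(w,u)=u_j^\top w$. The $\lambda_s$ are the Lagrange coefficients for evaluation at $\alpha_0$.
3. **Response.** Server $s$ sends $\tau_s$ and, for every $j$,
$$a_{j,s}=(g_j(\alpha_s)+e_{j,s})^\top w(\alpha_s)+\omega_j(v_s).$$

The queries of any $t$ servers are jointly uniform.

Because $k\ge2$, we have $\deg v\le\max\{k-1,t\}<r$. By interpolation, the coefficients of $v$ lie in $V$, and $v^*=v(\alpha_0)$. Hence
$$\psi_j(z)=g_j(z)^\top w(z)+\omega_j(v(z))$$
has degree below $r$, and $a_{j,s}=\psi_j(\alpha_s)+e_{j,s}^\top w(\alpha_s)$. For each $j$, the user recovers $\psi_j$ and the usual $n-r$ targeted symbols. For $j=j^*$, the user also obtains
$$\psi_{j}(\alpha_0)=\big(g_{j}(\alpha_0)+u_{j}(\alpha_0)\big)^\top w(\alpha_0)=e_0^\top w(\alpha_0).$$

This is one more coded symbol of the desired file. The code extended by $\alpha_0$ is MDS, and this position accounts for less than a fraction $1/k$ of the symbols. The scheduling of Section V-A therefore applies. The rate is
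$$\frac{N\,(M(n-r)+1)\log|\mathbb F|}{n\,(NM\log|\mathbb F|+\log M)}\ \xrightarrow{N\to\infty}\ \frac{n-r+1/M}{n},$$
independently of $m$.

For quantum answers, observe that the user needs each column of $(a_{j,s})_s$ only modulo
$$\mathcal D_1=\{(\psi(\alpha_s))_s:\deg\psi<r,\ \psi(\alpha_0)=0\}.$$
This is a GRS code of dimension $r-1$. Pair each column with an ordinary star-product pass, for which $\mathcal D_2=\mathrm{RS}_r$. If $2r>n$, Proposition II.1 applies. Sending the $\tau_s$ classically, we obtain the limiting rate $(2(n-r)+1/M)/n$. ∎

## VI. Converse

The answers of $t$ servers carry almost no information about the desired file. This remains true together with any system prepared independently of the index and of the relevant data. For entangled servers, the untouched quantum systems of $k-1$ further servers can play this role. A general box offers no such systems. We replace them by the outputs of spare servers, run on inputs that never occur in the protocol.

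### A. Preparation

The bound $C^{\rm ns}_{\rm q}\le1$ is Holevo's. For the other bounds, first teleport any quantum answers. Server $s$ then sends a classical message $B_s$ with $|B_s|=(\dim\mathcal A_s)^2$, and the user holds a system $\mathcal E$ consisting of halves of maximally entangled pairs. For classical answers, let $B_s=\mathcal A_s$ and let $\mathcal E$ be trivial. In both cases,
$$\text{the state of }B_S\mathcal E\text{ depends only on }x_S. \tag{NS}$$

Put $D=\sum_s\log|B_s|$ and $d=D/n$, and let $\iota$ be uniform.

We write $\bar H$ and $\bar I$ for quantities computed at fixed box inputs and then averaged over the inputs. By (NS), *such a quantity depends only on the joint law of the inputs of the servers appearing in it.*

In the real execution, define
$$\gamma_j=\operatorname{avg}\,I(X^\iota;B_S\mathcal E\,|\,\iota,Q),\qquad\delta_j=\operatorname{avg}\,\bar H(B_s|B_S\mathcal E),$$
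where the averages run over $|S|=j$ and $s\notin S$. Strong subadditivity gives $\delta_0\ge\dots\ge\delta_{n-1}\ge0$. Conditioning on all files can only lower entropy, so the chain rule gives $\gamma_{j+1}-\gamma_j\le d-\delta_j$. Hence
$$\gamma_n\le\gamma_j+(n-j)d-\sum_{i=j}^{n-1}\delta_i. \tag{2}$$

At error probability $\epsilon\le1/2$, Fano's inequality gives $\gamma_n\ge(1-\epsilon)L-h_2(\epsilon)$, where $h_2$ is the binary entropy. Since $L\ge1$, it suffices to prove
$$\gamma_n\le(n-\pi)d+nD/m. \tag{3}$$
Indeed, letting $\epsilon\to0$ and then $m\to\infty$ bounds $L/D$ by $1-\pi/n$. The rate is $L/D$ for classical answers and $2L/D$ for quantum answers.

Define
$$f(S,J)=I(X^\iota;B_S\mathcal E\,|\,\iota,Q,Y_J).$$
Let $f_j$ be its average over all pairs with
$$|S|=j,\qquad|J|=k-1,\qquad|S\cap J|=\min\{j,k\}-1. \tag{4}$$
Below, *averaging* means applying one uniformly random permutation of $[n]$ to all the sets chosen.

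**Lemma VI.1.** $\gamma_j\le\min\{j,k\}\,f_j$.

*Proof.* Choose a $k$-set $W$ with $W\subseteq S$ if $j\ge k$, and $W\supseteq S$ otherwise. The shares $Y_s$ for $s\in W$ are independent, and $Y_W^\iota$ is equivalent to $X^\iota$. The chain rule gives
$$I(X^\iota;B_S\mathcal E|\iota,Q)\le\sum_{s\in W}I(Y_s^\iota;B_S\mathcal E\,Y_{W\setminus s}|\iota,Q)=\sum_{s\in W}f(S,W\setminus s).$$
If $s\notin S$, then $S\subseteq W\setminus s$, and the term vanishes by (NS). The remaining $\min\{j,k\}$ pairs satisfy (4). Now average. ∎

### B. Auxiliary executions

Let $J\subseteq[n]$. Let $S=T\sqcup U$ with $|T|\le t$ and $U\subseteq J$, and let $G$ be disjoint from $S$.

Draw $(\iota',Q')$ as a conditionally independent copy of $(\iota,Q)$ given $Q_T$. Thus $Q'_T=Q_T$. User secrecy makes $\iota$ independent of $Q_T$, and hence of $Q'$. Independently of the queries, draw conditionally independent copies $X_{(1)},X_{(2)},\dots$ of $X$ given $Y_J$.

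In an *auxiliary execution*, the servers in $S$ receive their real inputs. Each $s\in G$ receives $Q'_s$ and its share of one prescribed copy $X_{(i)}$. The other inputs are arbitrary.

**Lemma VI.2.** *In every auxiliary execution,*
$$f(S,J)\le\bar I(B_{T\setminus J};B_U\,|\,B_{T\cap J}B_G\mathcal E)+D/m .$$

*Proof.* Put $K=T\setminus J$ and $Z=B_{T\cap J}B_G\mathcal E$. Let $\Omega'$ consist of $Q'$, $Y_J$ and the copies used, and let $\Omega=(\iota,Q,\Omega')$.

Given $\Omega$, the database has the same law as given $Y_J$. The inputs of $U$, $T\cap J$ and $G$ are functions of $\Omega$. So (NS) gives $f(S,J)=I(X^\iota;B_S\mathcal E|\Omega)$ and
$$I(X;B_UZ|\Omega)=0. \tag{5}$$
Consequently,
$$\begin{aligned}f(S,J)&\le I(X^\iota;B_KB_UZ|\Omega)=I(X^\iota;B_K|B_UZ\Omega)\\&\le I(X^\iota;B_K|Z\Omega)+I(B_U;B_K|Z\Omega X^\iota).\end{aligned}$$

The second term is at most $I(B_U;B_KX|Z\Omega X^\iota)$. By (5), this equals $I(B_U;B_K|Z\Omega X)=\bar I(B_K;B_U|Z)$.

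For the first term, the state of $XB_KZ$ given $\Omega$ depends only on $\Omega'$, because $Q_T=Q'_T$. Also, $\iota$ is independent of $\Omega'$. The term therefore equals
$$\frac1m\sum_{i=1}^m I(X^i;B_KZ|\Omega').$$
Given $\Omega'$, the files are independent and $Z$ is independent of $X$. By (1), this expression is at most $D/m$. ∎

### C. Proof of Theorem IV.2

**(a)** Apply Lemma VI.2 with $|T|=t$ and $J=U=G=\emptyset$. This gives $\gamma_t\le D/m$. With $\Sigma=\sum_{i=t}^{n-1}\delta_i\ge0$, inequality (2) becomes
$$\gamma_n\le(n-t)d-\Sigma+D/m, \tag{6}$$
which implies (3).

**(b)** Take $(S,J)$ as in (4), with $j=t+1$. Since $k\ge2$, there is some $s\in S\cap J$. Put
$$U=\{s\},\qquad T=S\setminus s,\qquad K=S\setminus J .$$
Then $c:=|K|=t+2-\min\{k,t+1\}$.

There is a set $G$ of $c$ servers outside $S$. For $k\le t+1$, this is exactly the hypothesis $n+k\ge2t+3$. For $k>t+1$, we have $c=1$ and $n\ge t+2$. Feed $G$ from the single copy $X_{(1)}$. Lemma VI.2 gives
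$$f(S,J)\le\bar H(B_s|B_{T\cap J}B_G\mathcal E)+D/m .$$

No server of $K$ appears in this entropy. It is therefore unchanged if the servers in $K$ use their shares of $X_{(1)}$ instead of their real shares. After this change,
$$\bar H(B_s|B_{T\cap J}B_G\mathcal E)\le\bar H(B_K|B_{T\cap J}B_G\mathcal E)+\bar H(B_s|B_T\mathcal E).$$

The inputs of $T\cup G$ now come from $(Q',X_{(1)})$, and those of $T\cup\{s\}$ come from $(Q,X_{(1)})$. Each of these pairs has the law of a real execution. Moreover, $|T\cap J|+|G|=t$. Averaging gives
$$f_{t+1}\le(\delta_t+\dots+\delta_{t+c-1})+\delta_t+D/m\le2\Sigma+D/m .$$
By Lemma VI.1 and (2),
$$\gamma_n\le(n-t-1)d+2k\Sigma+kD/m. \tag{7}$$
Add $2k$ times (6) to (7) and divide by $2k+1$. The terms in $\Sigma$ cancel, and (3) follows.

**(c)** Take $(S,J)$ as in (4), with $j=r$. Put $U=J$ and $T=S\setminus J$, so that $|T|=t$. Let $\ell=r+kt-1$, and choose disjoint groups $G_1,\dots,G_p$ of size $\ell$ outside $S$. Feed $G_i$ from $(Q',X_{(i)})$.

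Apply Lemma VI.2 with $G=G_{<i}:=G_1\cup\dots\cup G_{i-1}$. The tuples $(X_{(1)},\dots,X_{(i-1)},X)$ and $(X_{(1)},\dots,X_{(i)})$ have the same law. We may thus evaluate the bound with $T$ holding its shares of $X_{(i)}$. This gives
$$\begin{aligned}f(S,J)-D/m&\le\bar I(B_T;B_U|B_{G_{<i}}\mathcal E)\\&\le\bar I(B_{G_i};B_U|B_{G_{<i}}\mathcal E)+\bar H(B_T|B_{G_i}\mathcal E).\end{aligned}$$

The first term does not involve $T$, so it can be evaluated in a single execution for all $i$. By the chain rule, its sum over $i$ is at most $\log|B_U|$, which averages to $(k-1)d$.

In the second term, the inputs of $T\cup G_i$ have the real law. It averages to $\delta_\ell+\dots+\delta_{\ell+t-1}\le t\delta_\ell$. Taking the mean over $i$ and using Lemma VI.1,
$$\gamma_r\le\frac{k(k-1)}p\,d+kt\,\delta_\ell+kD/m .$$
Finally, $\sum_{i=r}^{\ell}\delta_i\ge kt\,\delta_\ell$. Inequality (2) with $j=r$ gives (3).

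**(d)** Let $j=\pi$. By (a), we may assume $j>t$. Take $(S,J)$ as in (4), so that $S\setminus J=\{s\}$. Choose a $t$-set $T$ with $s\in T\subseteq S$, and put $U=S\setminus T$.

Since $3j\le n+t$, there is a set $G$ of $2j-t$ servers outside $S$. Feed it from $X_{(1)}$. Lemma VI.2 gives
$$f(S,J)\le\bar H(B_s|B_{T\setminus s}B_G\mathcal E)+D/m .$$

The $2j-1$ servers in the conditioning hold shares of $X_{(1)}$. The share $Y_s$ is independent of $Y_J$, and hence of $X_{(1)}$. Since $2j\le k$, all $2j$ shares are independent and uniform, as they are in a real execution. The queries of these servers come from $Q'$.

Thus $f_j\le\delta_{2j-1}+D/m$. Lemma VI.1 and the inequality $\sum_{i=j}^{2j-1}\delta_i\ge j\delta_{2j-1}$ turn (2) into (3). ∎

### D. Proof of the bounds in Proposition IV.1

For entangled servers, $B_s$ results from measuring a system $\mathcal H_s$. The initial state of $\mathcal H_{[n]}\mathcal E$ is independent of all inputs.

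Take $(S,J)$ as in (4), with $j=\min\{r,n\}$, and put $T=S\setminus J$. Then $J\subseteq S$ and $|T|\le t$. Following the idea of [1, Section VI-B], leave the systems of $J$ unmeasured. Data processing and user secrecy give
$$f(S,J)\le I(X^\iota;B_T\mathcal H_J\mathcal E|\iota,Q,Y_J)=\frac1m\sum_{i=1}^mI(X^i;B_T\mathcal H_J\mathcal E|Q_T,Y_J).$$
By (1), the right side is at most $D/m$. Lemma VI.1 and (2) now give (3) with $\pi=\min\{r,n\}$. ∎

## VII. Conclusion

With classical answers and $k\ge2$, no-signaling forces an asymptotic coding penalty exactly when $n+k>2t+2$. The threshold has the same origin in the scheme and in the converse. For $k\le t+1$, it is the point at which there is room for two sets of $t+1$ servers, each consistent with a different database. For GRS storage with $k\ge2$, no-signaling never forces the full penalty paid by entangled servers, although it approaches that penalty as $n$ grows.

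Three problems remain. The first is the exact value of $C^{\rm ns}_{\rm cl}$ beyond the threshold. For $(n,k,t)=(5,2,2)$ with GRS storage, our bounds give only $2/5<C^{\rm ns}_{\rm cl}\le14/25$.

The second is the speed at which the penalty approaches $k+t-1$. For GRS storage and fixed $k\ge2$ and $t$, the difference lies between $q^{-2n}$ and $O(1/n)$.

The third is to decide when quantum answers reach rate one for $2\le t<n/2<k+t-1$ and $k\ge3$.
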